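# When Does Adam Keep the Hessian Diagonal Uniform?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Malik and Li measure the local geometry of a network by $R_{\rm med}$, the ratio of the largest to the median diagonal entry of the loss Hessian. For a two-layer linear network with one output and almost noiseless gradients, they prove that Adam attains $R_{\rm med}=1+o(1)$ and that SGD with momentum does not. We ask what happens when several outputs share the hidden layer. For diagonal targets and Gaussian gradient noise, we find an explicit critical noise level. Below it, Adam keeps $R_{\rm med}=1+o(1)$. Above it, the comparison reverses: at width $n$, Adam reaches $R_{\rm med}=\Theta(\log^2 n)$, while SGD with momentum has $R_{\rm med}=\Theta(\log n)$ at the same loss. With two outputs, the reversal persists down to arbitrarily small loss. For large enough noise, it occurs for almost every target. Its cause is the equalization itself: by making the leading singular vectors flat, Adam plants outliers in the next one.

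## 1 Introduction

An optimizer influences the curvature that it encounters. Jiang, Malik and Li [1] quantify this influence by the statistic
$$R_{\rm med}=\frac{\max_i |H_{ii}|}{\operatorname{median}_i |H_{ii}|},$$
where $H$ is the loss Hessian of one layer. On language models, they find that Adam [2] produces smaller values than SGD with momentum (SGD+M). For a two-layer linear network of width $n$ with scalar output, they prove the separation $1+o(1)$ versus $\Omega(\log n)$.

In their proof the weights have rank approximately one, and Adam gives all entries of the singular vector the same magnitude. Their experiments suggest a similar mechanism at higher rank. But at higher rank each hidden neuron carries several singular modes, and these modes are coupled through Adam's normalization. This leads to the following question.

*When Adam equalizes the hidden neurons in one singular direction, what does it do to them in the next?*

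We answer it for Adam with fixed momentum parameters, a small step size, and the initialization of [1].

- **A sharp threshold.** For a diagonal target with any fixed number $k$ of outputs, we compute a critical noise level $\sigma_k$. Below it, Adam learns all modes together and $R_{\rm med}=1+O(n^{-1/2}\log n)$. The threshold does not depend on the width, and it is finite exactly when $k\ge2$.
- **A reversal.** Above the threshold, some modes are delayed. While Adam learns the first delayed mode, $R_{\rm med}=\Theta(\log^2 n)$. This exceeds the value for SGD+M at the same loss by a factor $\Theta(\log n)$.

## 2 Related work

**Adam and the Hessian diagonal.** The closest result is Theorem 1 of [1]. It treats one output, input dimension equal to the width, and noise far below the initialization scale. We keep the input dimension and the noise level fixed. Li, Wen and Lyu [3] and Zhang et al. [4] describe how noisy Adam changes the Hessian after it reaches a manifold of minimizers, over about $\eta^{-2}$ steps of size $\eta$. Our effect occurs while the loss is falling, on the time scale $\eta^{-1}$.

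**Learning of singular modes.** Gradient descent from small initialization learns modes one at a time [5, 6]. Sabanayagam and Lucey [7] study Adam in an aligned diagonal model, replacing its moments by the current gradient and its square. Singh [8] relates Adam's weaker low-rank bias to its lack of equivariance under rotations of the hidden layer. Our analysis of SGD+M uses this known equivariance.

**Noise and outliers.** Averaging Adam's update over the noise is an established idea [9, 10, 11], and Lemma 8 is a result of this type. He et al. [12] observe that Adam produces more outlier features than SGD. Zhang et al. [13] observe that the advantage of Adam in loss can reverse at small batch sizes. To our knowledge, neither the threshold nor the $\log^2 n$ law below was known.

## 3 Overview of results and setup

### 3.1 Setup of the theoretical analysis

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\hat w=w/|w|$. The output dimension $k$ and the input dimension $d\ge\max(k,2)$ are fixed. "W.h.p." means with probability tending to one as $n\to\infty$.

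With whitened inputs, the loss of $W_2\in\mathbb R^{k\times n}$ and $W_1\in\mathbb R^{n\times d}$ is $L=\frac12|W_2W_1-A|^2$, up to a constant. The diagonal Hessian entry at $W_1[i,b]$ is $|W_2[:,i]|^2$, and the one at $W_2[a,i]$ is $|W_1[i,:]|^2$. The statistics of the two layers are therefore
$$\frac{\max_i|W_2[:,i]|^2}{\operatorname{median}_i|W_2[:,i]|^2}\qquad\text{and}\qquad\frac{\max_i|W_1[i,:]|^2}{\operatorname{median}_i|W_1[i,:]|^2}.$$
Every statement about $R_{\rm med}$ applies to both.

**Assumption 1 (Target).** $A=[\operatorname{diag}(s_1,\dots,s_k)\ \ 0]$ with $s_1>\dots>s_k>0$.

**Assumption 2 (Initialization).** The initial weights are independent, with law $\mathcal N(0,n^{-2\alpha})$ in $W_2$ and $\mathcal N(0,n^{-4\alpha})$ in $W_1$. The constant $\alpha$ is sufficiently large, depending on $A$, the noise level and the momentum parameters.

**Assumption 3 (Noise).** The batch gradient $\tilde g^{(t)}$ is the gradient of $L$ with $A$ replaced by $A+\sigma G^{(t)}$. Here $\sigma>0$, and the $G^{(t)}$ are independent standard Gaussian matrices.

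This models label noise, with $\sigma^2$ inversely proportional to the batch size. With buffers started at zero, the updates are
$$\begin{aligned}
\text{SGD+M:}\quad&m^{(t)}=\beta m^{(t-1)}+\tilde g^{(t)},\qquad W^{(t+1)}=W^{(t)}-\eta m^{(t)};\\
\text{Adam:}\quad&m^{(t)}=\beta_1m^{(t-1)}+(1-\beta_1)\tilde g^{(t)},\qquad v^{(t)}=\beta_2v^{(t-1)}+(1-\beta_2)(\tilde g^{(t)})^2,\\
&W^{(t+1)}=W^{(t)}-\eta\,\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}\,\frac{m^{(t)}}{\sqrt{v^{(t)}}+\xi}.
\end{aligned}$$
We fix any $\beta_1\in[0,1)$ and $\beta_2\in[3/4,1)$.

### 3.2 The critical noise levels

Let $w_{r,l}=(1-\beta_r)\beta_r^l$, and let $G_0,G_1,\dots$ be independent standard Gaussians. Adam's mean step at signal-to-noise ratio $x$ is
$$\Psi(x)=\mathbb E\,\frac{\sum_l w_{1,l}(x+G_l)}{\big(\sum_l w_{2,l}(x+G_l)^2\big)^{1/2}}.$$
By Lemma 7, $h(x)=\Psi(x)/x$ decreases strictly on $[0,\infty)$ from a finite value $h(0)$ to zero. Define
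$$\sigma_j^{-2}=\sum_{a<j}s_a^{-2}\Big[h^{-1}\big(h(0)\,s_j/s_a\big)\Big]^2 .\tag{1}$$
Then $\infty=\sigma_1>\sigma_2>\dots>\sigma_k$, and we set $\sigma_{k+1}=0$. For orientation, the long-memory limit $\Psi(x)=x/\sqrt{1+x^2}$ turns (1) into $\sigma_j^{-2}=\sum_{a<j}(s_j^{-2}-s_a^{-2})$.

## 4 Theoretical analysis

Let $\ell_j=\frac12\sum_{a>j}s_a^2$ be the least loss attainable at rank $j$. Let $T(\ell)$ be the first iteration with $L\le\ell$. Fix a small $\delta>0$ and any positive sequence $\delta_n\to0$. Put $\ell_j^+=\ell_j+\delta$ for $j<k$, and $\ell_k^+=\delta_n$.

**Theorem 1.** *Under Assumptions 1–3, suppose that $\sigma_{j+1}<\sigma<\sigma_j$, where $1\le j\le k$.*

1. *For SGD+M with any hyperparameters and any $\ell<\ell_0$, w.h.p. either $T(\ell)=\infty$ or*
$$R^{\rm SGDM}_{\rm med}(T(\ell))=\Theta(\log n).$$

2. *There are numbers $\eta_n>0$ such that the following holds w.h.p. for Adam with $0<\eta\le\eta_n$ and $0\le\xi\le\eta_n$. The hitting times below are finite, and*
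$$R^{\rm Adam}_{\rm med}(t)=1+O(n^{-1/2}\log n)\qquad\text{for all }t\in[T(\ell_0-\delta),\,T(\ell_j^+)].$$
*If $j<k$, then also*
$$R^{\rm Adam}_{\rm med}(t)=\Theta(\log^2n)\qquad\text{for all }t\in[T(\ell_j-\delta),\,T(\ell_{j+1}^+)].$$

In particular, with two outputs and at any fixed small positive loss, the values of $R_{\rm med}$ are as follows.

| | $\sigma<\sigma_2$ (large batch) | $\sigma>\sigma_2$ (small batch) |
|---|---|---|
| Adam | $1+o(1)$ | $\Theta(\log^2n)$ |
| SGD+M | $\Theta(\log n)$ | $\Theta(\log n)$ |

The reversal does not require the target to be aligned with Adam's coordinates.

**Corollary 1.** *Let $k\ge2$. In place of Assumption 1, let $A$ be any matrix with singular values $s_1>\dots>s_k>0$, and let $\alpha$ be large depending on $A$. There are numbers $\bar\sigma_n$ such that, for $\sigma\ge\bar\sigma_n$, the conclusions of Theorem 1 hold with $j=1$ and with $\eta_n$ depending also on $\sigma$.*

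Appendix A outlines the proofs, and Appendices B–D contain them.

## 5 Flat singular vectors and the one after them

The following heuristic explains the exponent. Suppose that noise dominates Adam's denominator. A neuron whose incoming and outgoing weights both equal $z\in\mathbb R^2$ then initially obeys $\dot z_a\propto s_az_a/|z|$. This system conserves $z_2/|z_1|^{s_2/s_1}$. Once Adam has brought $|z_1|$ to a common value in all neurons, the second coordinate is proportional to
$$\zeta=g_2\,|g_1|^{-s_2/s_1},$$
where $g$ is the neuron's Gaussian initialization. Thus a neuron that had to catch up in the first mode is far ahead in the second. Among $n$ neurons, the largest lead is polynomial in $n$.

The second coordinate grows exponentially while it is small, so a polynomial lead is a head start of order $\log n$ in time. Once this coordinate dominates its neuron, Adam moves it at constant speed. The head start produces a weight about $\log n$ times the typical one, and the Hessian diagonal consists of squared weights.

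The proof confirms this picture. The first $j$ left singular vectors of $W_1$ are close to sign vectors, like the single vector in [1]. The next is close to a vector whose entries have exponential tails. Under SGD+M, every singular vector is uniform on the sphere and has Gaussian tails.

## 6 Conclusion and future work

With several outputs, the noise level decides whether Adam or SGD+M has the more uniform Hessian diagonal. The results are asymptotic in the width, and we have not quantified $\eta_n$ or $\bar\sigma_n$. We have also not treated the critical values $\sigma=\sigma_j$, non-diagonal targets at fixed noise, or the modes after the first delayed one. It would be interesting to test whether this mechanism contributes to the outliers observed in [12].

## A Proof sketch of Theorem 1

The statement for SGD+M follows from symmetry. For Adam, we average the noise and follow the resulting flow through three phases.

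1. The neurons evolve almost independently. In each of them, the first $j$ modes settle into the same proportions. Mode $j+1$ remains small, with a coefficient $\zeta$ that has polynomial tails.
2. The first $j$ modes are fitted, and all neurons keep almost the same norm.
3. Mode $j+1$ grows. Random signs make the off-diagonal residual small, so the neurons follow scalar equations that differ only in their initial values.

## B Analysis of SGD+M

For orthogonal $Q$, the map $(W_2,W_1)\mapsto(W_2Q,Q^\top W_1)$ preserves the initial law, commutes with SGD+M, and leaves $T(\ell)$ unchanged. On $\{T(\ell)<\infty\}$, we may therefore apply an independent Haar matrix $Q$ to the weights at time $T(\ell)$ without changing their law. This gives
$$|W_2[:,i]|^2=\sum_{a\le k}\lambda_aq_{ia}^2.$$
Here $\lambda_1\ge\dots\ge\lambda_k$ are the eigenvalues of $W_2W_2^\top$, and each vector $q_{\cdot a}$ is uniform on the unit sphere of $\mathbb R^n$. Since $\ell<\ell_0$, we have $\lambda_1>0$.

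Represent each $q_{\cdot a}$ as a normalized Gaussian vector. W.h.p., $\max_inq_{ia}^2=(2+o(1))\log n$ for each $a$, and the median of $nq_{i1}^2$ is bounded below by a positive constant. Hence the largest squared column norm is $\Theta(\lambda_1n^{-1}\log n)$. The median is $\Omega(\lambda_1/n)$, and it is $O(\lambda_1/n)$ by Markov's inequality. The same argument applies to $W_1$. ∎

## C Analysis of Adam

Constants $c,C>0$ depend only on $A,\sigma,\beta_1,\beta_2$ unless stated otherwise. The notation $\tilde O$ also hides powers of $\log n$ and dependence on other fixed parameters. Derivatives of norms and maxima are upper right derivatives. For quantities indexed by neurons, put $\langle w\rangle=\frac1n\sum_iw_i$ and $\|w\|=\langle|w|^2\rangle^{1/2}$.

Let $u_i=\sqrt n\,W_2[:,i]$, $v_i=\sqrt n\,W_1[i,:]^\top$ and $z_i=(u_i,v_i)$. Initially
$$u_i=\varepsilon g_i,\qquad v_i=\varepsilon n^{-\alpha}g_i',\qquad\varepsilon=n^{1/2-\alpha},$$
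with standard Gaussian vectors $g_i,g_i'$. Put $\chi_{ia}=\operatorname{sign}g_{ia}$.

From now on $t$ is continuous time, and one iteration takes time $\eta\sqrt n$. Let $\psi(x)=\Psi(x/\sigma)$ act entrywise. By Lemma 8, Adam follows the flow
$$\dot u_i=\psi(\mu\hat v_i),\qquad\dot v_i=\psi(\mu^\top\hat u_i),\qquad\mu=A-\langle uv^\top\rangle.\tag{2}$$
We write it as $\dot z_i=F(z_i,\mu)$. Each lemma about (2) includes the assertion that no $u_i$ or $v_i$ vanishes on the interval concerned.

By Lemma 7, $\psi$ is odd and smooth, with $0<\psi'\le\psi'(0)$. The loss $L=\frac12|\mu|^2$ satisfies
$$-\dot L=\big\langle\mu v\cdot\psi(\mu\hat v)+\mu^\top u\cdot\psi(\mu^\top\hat u)\big\rangle\ge0.\tag{3}$$
Thus every neuron has speed at most $C|\mu|\le C$.

**Active modes.** By Lemma 7, the functions $f_a(p)=\psi(s_a\sqrt p)/\sqrt p$ are smooth, positive and convex on $[0,\infty)$, with $f_a'<0$. The equation $f_a(p_a)=\nu$ has the solution $p_a=(\sigma/s_a)^2[h^{-1}(\sigma\nu/s_a)]^2$.

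By (1), $\sum_{a\le j}p_a$ equals $\sigma^2/\sigma_j^2<1$ at $\nu=f_j(0)$. It equals $\sigma^2/\sigma_{j+1}^2>1$ at $\nu=f_{j+1}(0)$ if $j<k$, and it diverges as $\nu\to0$. Hence there are $\nu>0$ and a probability vector $p^*$ with support $\{1,\dots,j\}$ such that
$$f_a(p_a^*)=\nu\quad(a\le j),\qquad f_a(0)<\nu\quad(a>j).\tag{4}$$
Set $\theta=\psi'(0)s_{j+1}/\nu<1$, with $s_{k+1}=0$.

Call the indices $a\le j$ *active*. Split $z_i=(x_i,y_i)$, where $x_i$ holds the active coordinates of both $u_i$ and $v_i$. Let $\mu_{\rm act}$ be the leading $j\times j$ block of $\mu$. Let $\mathbf e$ have entry one in coordinate $j+1$ of both $u$ and $v$, and zero elsewhere. When $j=k$, take $\mathbf e=0$ and $\zeta=0$ below.

Let $K=n^\kappa$ and $t_0=\varepsilon K$. We choose $\kappa$ large, and then $\alpha$ large.

**Lemma 1 (First phase).** *There is a function $\zeta(g)$ such that, with $\zeta_i=\zeta(g_i)$, w.h.p. for all $i$ and $a\le j$,*
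$$u_{ia}(t_0),\,v_{ia}(t_0)=\chi_{ia}\nu t_0\sqrt{p_a^*}\,\big(1+O(1/n)\big),\qquad y_i(t_0)=\varepsilon K^\theta\big(\zeta_i\mathbf e+O(1/n)\big).$$
*If $j<k$, then $\zeta$ has the sign of $g_{j+1}$, and $|\zeta|$ depends only on $|g_1|,\dots,|g_k|$.*

**Lemma 2 (Polynomial tails).** *Let $j<k$. Then $\mathbb E|\zeta|^q<\infty$ for $0<q<1/\theta$, and $\mathbb P(|\zeta|\ge r)\ge cr^{-C}$ for $r\ge1$.*

Put $\iota=n^{-1/2}\log n$ and $\varrho=\iota(1+\|\zeta\|)$. W.h.p.,
$$\max_i|\zeta_i|\le n,\qquad\langle|\zeta|\rangle\le C,\qquad\varrho\le n^{-c}.\tag{5}$$
To see this for $j<k$, take $1<q<\min(2,1/\theta)$. Apply the law of large numbers to $|\zeta|^q$, and use $(\sum\zeta_i^2)^{1/2}\le(\sum|\zeta_i|^q)^{1/q}$.

Conditioning on all $|g_{ia}|$, Hoeffding's inequality gives w.h.p.
$$|\langle\chi_a\chi_b\rangle|\le\iota,\qquad|\langle\chi_a\zeta\rangle|\le\varrho\qquad(a,b\le j,\ a\ne b).\tag{6}$$

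For the second phase, define $\rho(t)\in\mathbb R^j$ and $\Lambda(t)$ by
$$\dot\rho=\psi(D\hat\rho),\qquad D=\operatorname{diag}(s_a-\rho_a^2)_{a\le j},\qquad\rho_a(t_0)=\nu t_0\sqrt{p_a^*},$$
$$\dot\Lambda=\psi'(0)s_{j+1}\Lambda/|\rho|,\qquad\Lambda(t_0)=\varepsilon K^\theta.$$
Let $X_i$ be the active vector with $u_a=v_a=\chi_{ia}\rho_a$. Define $t_1$ by $\Lambda(t_1)=n^{-5}$ if $j<k$, and put $t_1=\alpha\log n$ if $j=k$.

**Lemma 3 (Second phase).** *W.h.p., on $[t_0,t_1]$ and for all $i$,*
$$|x_i-X_i|\le C\iota|\rho|,\qquad|y_i|\le Cn^{-4}|\rho|,$$
$$\|y-\Lambda\zeta\mathbf e\|\le\tilde O(\varrho)\Lambda,\qquad|y_i-\Lambda\zeta_i\mathbf e|\le\tilde O(\varrho+\iota|\zeta_i|)\Lambda.$$
*Moreover, $|\mu_{\rm act}(t_1)|+|D(t_1)|\le n^{-6}$.*

For the third phase let $j<k$, and put
$$r_*=\sqrt{s_1+\dots+s_j},\qquad\gamma=\psi'(0)s_{j+1}/r_*,\qquad t_2=t_1+5\gamma^{-1}\log n.$$
For $t\ge t_1$, redefine $\Lambda(t)=e^{\gamma(t-t_2)}$. The comparison system is
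$$\dot Y_i=\psi\bigg(\frac{\omega Y_i}{\sqrt{r_*^2+Y_i^2}}\bigg),\qquad\omega=s_{j+1}-\langle Y^2\rangle,\qquad Y_i(t_1)=n^{-5}\zeta_i.\tag{7}$$
Let $\mu^\circ$ be the $k\times d$ diagonal matrix with diagonal $(0,\dots,0,\omega,s_{j+2},\dots,s_k)$.

**Lemma 4 (Comparison system).** *W.h.p., $\omega>0$, each $|Y_i|$ increases, and*
$$|Y_i|\le|\zeta_i|\Lambda,\qquad\langle Y^2\rangle\le C\Lambda,\qquad\omega\le Ce^{-c(t-t_2)}.$$
*At least $cn$ neurons have $|Y_i(t_2)|\ge c$. For each large fixed $M$, w.h.p. some neuron has $|\zeta_i|\le n^{1/4}$ and $|Y_i(t_2-M)|\ge c\log n$.*

**Lemma 5 (Third phase).** *For each fixed $M$, w.h.p. on $[t_1,t_2+M]$,*
$$|\mu-\mu^\circ|+\max_i|x_i-x_i(t_1)|+\|y-Y\mathbf e\|\le\tilde O(\varrho)\Lambda,$$
*and $|y_i-Y_i\mathbf e|\le\tilde O(\varrho+\iota|\zeta_i|)\Lambda$ for all $i$.*

**Lemma 6 (Convergence).** *For each $c_0>0$ there are $c_1,C_1>0$ with the following property. Suppose that at time $t$ all $|u_i|,|v_i|\ge c_0$, that $\langle uu^\top/|u|\rangle\succeq c_0I_k$, and that $|\mu(t)|\le c_1$. Then $\mu\to0$, and each neuron moves by at most $C_1|\mu(t)|$ after time $t$.*

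### C.1 Proof of the Adam part of Theorem 1

We first prove the claims for the flow. Its loss is nonincreasing, equals $\ell_0+o(1)$ at $t_0$, and equals $\ell_j+o(1)$ at $t_1$. Between these times, Lemma 3 gives $|u_i|,|v_i|=|\rho|(1+O(\iota))$, so $R_{\rm med}=1+O(\iota)$.

Suppose $j=k$. Then $|\mu(t_1)|\le Cn^{-4}$, and Lemma 6 applies by (6). The estimate on $R_{\rm med}$ therefore persists for all later times, and $L\to0$.

Suppose $j<k$. Lemma 5 gives $L=\ell_{j+1}+\omega^2/2+o(1)$. By Lemma 4, for a large fixed $M$,
$$L(t_2-M)>\ell_j-\delta/2,\qquad L(t_2+M)<\ell_{j+1}+\delta/2.$$
On $[t_2-M,t_2+M]$ we have three estimates, which hold equally for $v$.

- Every $|u_i|^2$ is at least $r_*^2-o(1)$, and $\langle|u|^2\rangle\le r_*^2+s_{j+1}+o(1)$. Hence the median is $\Theta(1)$.
- The last neuron described in Lemma 4 has $|y_i-Y_i\mathbf e|=o(1)$. Hence $\max_i|u_i|\ge c\log n$.
- Speeds are bounded and $t-t_1\le C\log n$. Hence $\max_i|u_i|\le C\log n$.

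Thus $R_{\rm med}=\Theta(\log^2n)$ on this interval.

If $j+1=k$, we apply Lemma 6 at time $t_2+M$. The map $u\mapsto uu^\top/|u|$ is Lipschitz. Its average can therefore be computed, up to $o(1)$, from the vectors $((\chi_{ia}\sqrt{s_a})_{a\le j},Y_i)$. For these vectors, each off-diagonal entry is an average of bounded terms with conditionally independent symmetric signs, and is $o(1)$ w.h.p. The first $j$ diagonal entries are at least $c$ by Jensen's inequality, and the last is at least $c$ by Lemma 4. This $c$ does not depend on $M$, so Lemma 6 applies for large $M$. The remaining movement is at most $r_*/2$, which preserves the estimate on $R_{\rm med}$, and $L\to0$.

Finally, for each $n$ all these loss levels are crossed in finite time, with no vanishing $u_i$ or $v_i$. Lemma 8 and dominated convergence over the initialization transfer the claims to Adam when $\eta$ and $\xi$ are small enough. ∎

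### C.2 Proof of Lemma 1

**Step 1: an isolated neuron.** Consider $(\dot U,\dot V)=F((U,V),A)$. This system is invariant under flipping the signs of $U_a$ and $V_a$ together, and under scaling space and time by the same factor. So take $g$ positive with $|g|=1$.

Start first from $U=g$ and $V=\epsilon(g,0)$. The coordinates of $V$ beyond $k$ stay zero, and all others increase. Since $cr\le\psi(s_ar)\le Cr$ on $[0,1]$, we have $|U|\ge c(1+t)$ and $|V|\ge ct$.

Suppose a curve $(u,v)$ starts within $O(\epsilon)$ of a solution with these two bounds, and solves the system with error $O(\epsilon)$. The inequality $|\hat w-\hat W|\le2|w-W|/|W|$ shows that $E_u=|u-U|$ and $E_v=|v-V|$ satisfy
$$\dot E_u\le C\min(1,E_v/t)+C\epsilon,\qquad\dot E_v\le CE_u/(1+t)+C\epsilon.$$
For $t\le1$ this gives $E_v\le C\epsilon+Ct\sup_{[0,t]}E_u$, and then $E_u\le C\epsilon\log(1/\epsilon)$ by Grönwall's inequality. Applying Grönwall again for $t\ge1$,
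$$E_u+E_v\le C\sqrt\epsilon\,(1+t)^C.\tag{8}$$
In particular, as $\epsilon\to0$ the solutions converge to one started from $U=g$, $V=0$. We call it $(U,V)$ from now on.

It satisfies $|U|\asymp1+t$ and $|V|\asymp t$. For $t\le1$ we have $ctg_a\le V_a\le CtU_a$, and so $\dot U_a\le CU_a$. Therefore $U_a(1)\asymp V_a(1)\asymp g_a$.

**Step 2: the layers balance.** Let $B=\max_{a\le k}\max(U_a/V_a,V_a/U_a)$. Suppose that $U_a/V_a$ attains the maximum. Then $|U|\le B|V|$, so $\hat V_a\le\hat U_a$ and $\dot U_a\le\dot V_a$. For $t\ge1$ it follows that
$$\frac{d}{dt}\frac{U_a}{V_a}\le-(B-1)\frac{\dot V_a}{V_a}\le-\frac{c(B-1)}t.$$
The other case is symmetric, so $B-1\le Ct^{-c}$. Set $p_a=\hat U_a^2$ and $\tau=\int_1^t|U|^{-1}\asymp\log t$. Then
$$\frac{d\log U_a}{d\tau}=f_a(p_a)+O(e^{-c\tau}),\qquad\frac{d\log|U|}{d\tau}=\sum_ap_af_a(p_a)+O(e^{-c\tau}).\tag{9}$$

**Step 3: the direction converges.** We use the relative entropy $\mathcal K=\sum_{a\le j}p_a^*\log(p_a^*/p_a)$, a standard Lyapunov function for replicator equations [14]. By (9),
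$$\frac{d\mathcal K}{d\tau}=2\sum_a(p_a-p_a^*)(f_a(p_a)-\nu)+O(e^{-c\tau}).$$
By (4), the sum is at most $-c\big[\sum_{a\le j}(p_a-p_a^*)^2+\sum_{a>j}p_a\big]$. The bracket is comparable to $\mathcal K$ near $p^*$, and it is bounded below away from $p^*$. Hence $N=e^{\mathcal K}-1$ satisfies
$$dN/d\tau\le-cN+Ce^{-c\tau}(1+N).$$
With $m=\min_{a\le j}g_a$, we have $1+N\le Cm^{-2}$ at $\tau=0$. Grönwall's and Pinsker's inequalities give
$$|p-p^*|\le Cm^{-1}e^{-c\tau}.\tag{10}$$

By (9) and (10), $d|U|/dt=\nu+O(m^{-1}t^{-c})$. The $\tau$-derivative of $\log(U_{j+1}/|U|^\theta)$ is $O(\min(1,m^{-1}e^{-c\tau}))$. So $\zeta=\lim U_{j+1}/t^\theta$ exists, and $0<\zeta\le Cm^{-C}$.

For $a>j+1$, the $\tau$-derivative of $\log(U_a/|U|^\theta)$ is always bounded, and is at most $-c$ once $\tau\ge C\log(2/m)$. Consequently, for $t\ge Cm^{-C}$,
$$U_a,V_a=\nu t\sqrt{p_a^*}\,\big(1+O(m^{-C}t^{-c})\big)\quad(a\le j),\qquad y=t^\theta\big(\zeta\mathbf e+O(m^{-C}t^{-c})\big),\tag{11}$$
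where $y$ is the inactive part of $(U,V)$. Extend $\zeta$ by the sign symmetries and by $\zeta(g)=|g|^{1-\theta}\zeta(\hat g)$.

**Step 4: the coupled flow.** W.h.p., for all $i$ and $a$, we have $n^{-2}\le|g_{ia}|\le\log n$ and $|g_i'|\le\log n$. Since $d\ge2$, w.h.p. each $g_i'$ also makes an angle at least $n^{-2}$ with the line spanned by $\psi(A^\top\hat g_i)$.

On $[0,t_0]$, the speed bound gives $\mu-A=O(\varepsilon^2K^2)$. Measure space and time for neuron $i$ in units of $\varepsilon|g_i|$. Then (8) applies with $\epsilon=n^{3-\alpha}$. The final time lies in $[n^{\kappa-1},n^{\kappa+2}]$, and $m\ge n^{-3}$. Choosing $\kappa$ large in (11), and then $\alpha$ large in (8), proves the stated estimates.

Estimate (8) also shows that $u_i\ne0$, and that $v_i\ne0$ for $t\ge C\sqrt\epsilon$. Before that time,
$$v_i=v_i(0)+t\psi(A^\top\hat g_i)+O(t\sqrt\epsilon),$$
which is nonzero by the angle bound. ∎

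### C.3 Proof of Lemma 2

We may take $g$ positive.

**Upper bound.** Choose weights $w_a\propto1/|f_a'(p_a^*)|$ for $a\le j$, with sum one. By convexity, for a constant $c>0$,
$$\sum_{a\le j}w_af_a(p_a)\ge\nu-c\sum_{a\le j}(p_a-p_a^*)\ge\nu.$$
Also $f_{j+1}\le\theta\nu$. By (9), the quantity $\log U_{j+1}-\theta\sum_{a\le j}w_a\log U_a$ increases by at most a constant after $t=1$. Letting $t\to\infty$ gives
$$\zeta\le Cg_{j+1}\prod_{a\le j}g_a^{-\theta w_a}.$$
Both sides are homogeneous of degree $1-\theta$, so this holds without the normalization $|g|=1$. The right side has a finite $q$th moment when $q\theta<1$.

**Lower bound.** Put $\lambda_a=f_a(0)-f_{j+1}(1)$. These numbers decrease with $a$, and $\lambda_j>0$. For $T\ge0$ and a small constant $c_0$, consider the event
$$1\le g_{j+1}\le2,\qquad c_0\le\frac{g_ae^{\lambda_aT}}{g_{j+1}}\le2c_0\quad(a\le j),\qquad\frac{g_a}{g_{j+1}}\le c_0e^{-\lambda_1T}\quad(a>j+1).$$
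It has probability at least $ce^{-CT}$. For $a\ne j+1$, let $r_a=U_a/U_{j+1}$. By (9),
$$\frac{d\log r_a}{d\tau}=\lambda_a+O\Big(\sum_br_b^2+e^{-c\tau}\Big).$$
As long as $\int_0^\tau\sum_br_b^2\le1$, we have $r_a\asymp e^{\lambda_a\tau}g_a/g_{j+1}$, with constants independent of $c_0$. For $\tau\le T$ this gives $r_a\le Cc_0e^{-\lambda_j(T-\tau)}$. So if $c_0$ is small, the integral condition holds up to $\tau=T$.

At $\tau=T$ we have $p_a\ge c$ for all $a\le j+1$, and $|U|\ge ce^{cT}$. Restarting the proof of (10) at this time gives $|p-p^*|\le Ce^{-c(\tau-T)}$. Thus $\log(U_{j+1}/|U|^\theta)$ changes by only $O(1)$ afterwards, and $\zeta\ge ce^{c(1-\theta)T}$. Take $T=C(1+\log r)$. ∎

### C.4 Proof of Lemma 3

**The reference path.** Let $F_{\rm act}$ be the field $F$ in the active coordinates alone. By (4), the ray $u_a=v_a=\chi_{ia}\nu t\sqrt{p_a^*}$ solves $\dot x=F_{\rm act}(x,\operatorname{diag}(s_a))$. On this ray, the Jacobian in $x$ has operator norm at most
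$$\frac{\max_{a\le j}s_a\psi'(s_a\sqrt{p_a^*})}{\nu t}\le\frac{1-c}t,$$
because $\psi'(r)<\psi(r)/r$ for $r>0$. By homogeneity and continuity, the norm is at most $1/t$ within distance $ct$ of the ray, for residuals within $c$ of $\operatorname{diag}(s_a)$.

Up to a small constant time $t_*$, the distance $E_0$ between $X_i$ and the ray solution therefore satisfies $\dot E_0\le E_0/t+Ct^2$. So $E_0\le Ct^3$. After $t_*$, each $\rho_a$ is at least $c$ and increases to $\sqrt{s_a}$, with $|D|\le Ce^{-ct}$.

It follows that $|\rho|\asymp\min(t,1)$, and that $\Lambda\asymp\varepsilon^{1-\theta}t^\theta$ for $t\le1$. If $j<k$, then $\Lambda\asymp\varepsilon^{1-\theta}e^{\gamma t}$ on $[1,t_1]$. For $\kappa\ge5/(1-\theta)$ and large $\alpha$, we conclude that
$$t_1\asymp\alpha\log n,\qquad\int_{t_0}^{t_1}\frac{dt}{|\rho|}=\tilde O(1),\qquad\Lambda\le Cn^{-5}|\rho|\ \text{ on }[t_0,t_1].$$

**Active coordinates.** Let $E=\max_i|x_i-X_i|$ and $\Delta=\mu_{\rm act}-D$. We work up to the first failure of the bounds $E\le c|\rho|$ and $\max_i|y_i|\le4n\Lambda$. The estimates below improve both bounds, so neither fails.

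Under these bounds, $|y_i|\le Cn^{-4}|\rho|$ and
$$\dot x_i=F_{\rm act}(x_i,\mu_{\rm act})+O(n^{-8}).$$
On $[t_0,t_*]$, the Jacobian bound and (6) give
$$\dot E\le E/t+C|\Delta|+Cn^{-8},\qquad|\Delta|\le Ct(E+\iota t).$$
Grönwall's inequality for $E/t$, together with Lemma 1, gives $E\le C\iota t$.

On $[t_*,t_1]$, define $\Phi(x,B)=\langle\psi(B\hat v)v^\top+u\,\psi(B^\top\hat u)^\top\rangle$, using active coordinates only. Then
$$\dot\mu_{\rm act}=-\Phi(x,\mu_{\rm act})+O(n^{-8}),\qquad\dot D=-\Phi(x,D)+O\big(|D|(E+\iota)\big).$$
Since $\psi'\ge c$ on the relevant bounded set, the Frobenius product of $\Delta$ with $\Phi(x,\mu_{\rm act})-\Phi(x,D)$ is at least $c\langle|\Delta v|^2\rangle$. By (6), this is at least $c|\Delta|^2$. Hence
$$\tfrac{d}{dt}|\Delta|\le-c|\Delta|+C|D|(E+\iota)+Cn^{-8},\qquad\dot E\le C|\Delta|+C|D|E+Cn^{-8}.$$
Add a large multiple of the first inequality to the second. Since $\int|D|\le C$, we obtain $E\le C\iota$. The first inequality now gives $|\Delta(t_1)|\le Ce^{-ct_1}+Cn^{-8}$. For large $\alpha$, this proves the last claim of the lemma.

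**Inactive coordinates.** Let $\mathbf A$ be the restriction of $(u,v)\mapsto(Av,A^\top u)$ to the inactive coordinates. It is symmetric, with $\mathbf A\preceq s_{j+1}I$ and $\mathbf A\mathbf e=s_{j+1}\mathbf e$. Define the positive semidefinite operator
$$(\Gamma y)_i=\sum_{a\le j}\rho_a^2\chi_{ia}\langle\chi_ay\rangle.$$
Both $u_i\cdot u_l$ and $v_i\cdot v_l$ equal $\sum_{a\le j}\rho_a^2\chi_{ia}\chi_{la}+O(\iota|\rho|^2)$. In the equations for $y_i$, the arguments of $\psi$ are $O(n^{-4})$. Expanding (2) therefore gives
$$\dot y_i=\frac{\psi'(0)}{|\rho|}\Big[\mathbf Ay_i-(\Gamma y)_i+O\big(\iota(|y_i|+\|y\|)\big)\Big].\tag{12}$$
By (6), $\|\Gamma(\zeta\mathbf e)\|\le C\varrho$. Thus $N=\|y-\Lambda\zeta\mathbf e\|/\Lambda$ satisfies
$$\dot N\le C(\iota N+\varrho)/|\rho|,\qquad N(t_0)=O(1/n),$$
and so $N=\tilde O(\varrho)$. In particular, $|(\Gamma y)_i|\le\tilde O(\varrho)\Lambda$ for every $i$. The same argument applied to (12) for one neuron gives the bound on $|y_i-\Lambda\zeta_i\mathbf e|$. By (5), that bound implies $|y_i|\le2n\Lambda$. ∎

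### C.5 Proof of Lemma 4

Initially $\omega>0$. While $\omega>0$, each $|Y_i|$ increases and $\dot\omega\ge-C\omega$, so $\omega$ stays positive. By (7), $\frac d{dt}|Y_i|\le\gamma\min(|Y_i|,r_*)$. Therefore
$$|Y_i|\le|\zeta_i|\Lambda,\qquad|Y_i|\le C\log(1+|\zeta_i|\Lambda).$$
Since $\log^2(1+r)\le Cr$, the bounds (5) give $\langle Y^2\rangle\le C\Lambda$.

Consider a neuron with $|\zeta_i|\ge1$. We have
$$\tfrac d{dt}\log|Y_i|\ge\gamma-C(\Lambda+Y_i^2).$$
Up to the time when $|\zeta_i|\Lambda=1$, the error term has a bounded integral. It follows that
$$|Y_i|\ge c\quad\text{and}\quad\tfrac d{dt}|Y_i|\ge c\,\omega\qquad\text{for }t\ge t_2-\gamma^{-1}\log|\zeta_i|.\tag{13}$$
By Lemma 2, w.h.p. at least $cn$ neurons have $|\zeta_i|\ge1$. Hence $\dot\omega\le-c\omega$ for $t\ge t_2$, which proves the bound on $\omega$.

For a small constant $c_0>0$, Lemma 2 and Markov's inequality give
$$\mathbb P\big(n^{c_0}\le|\zeta|\le n^{1/4}\big)\ge cn^{-Cc_0}-Cn^{-1/4}\ge n^{-1/4}.$$
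So w.h.p. some $|\zeta_i|$ lies in this range. For large $M$, we have $\omega\ge s_{j+1}/2$ until $t_2-M$. Integrating (13) for this neuron gives $|Y_i(t_2-M)|\ge c\log n$. ∎

### C.6 Proof of Lemma 5

In this proof, constants may depend on $M$.

**The approximate solution.** The magnitudes $|Y_i(t)|$ are determined by the numbers $|g_{la}|$, and $Y_i$ has sign $\chi_{i,j+1}$. Apply Hoeffding's inequality on a time grid of spacing $n^{-6}$, and use the speed bound between grid points. W.h.p., throughout the interval,
$$|\langle\chi_aY\rangle|\le\varrho\Lambda\qquad(a\le j).$$

Let $z_i^\sharp=(u_i^\sharp,v_i^\sharp)$ be $z_i(t_1)$ with its inactive coordinates set to zero. Its active entries are $\chi_{ia}\sqrt{s_a}+O(\iota)$. Let $\bar z_i=z_i^\sharp+Y_i\mathbf e$, and let $\bar\mu$ be the residual of $\bar z$. The last display and Lemma 3 give
$$|\bar\mu-\mu^\circ|\le C\varrho\Lambda,\qquad|F(\bar z_i,\mu^\circ)-\dot{\bar z}_i|\le C\iota|Y_i|.\tag{14}$$

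Write $w=z-\bar z$, with active part $w^x$ and inactive part $w^y$. We work while $\|w\|\le\Lambda$ and $\max_i|w_i^x|\le r_*/2$. By (14),
$$\dot w_i=\underbrace{F(z_i,\mu)-F(z_i,\bar\mu)}_{P_i}+\underbrace{F(z_i,\mu^\circ)-F(\bar z_i,\mu^\circ)}_{Q_i}+O\big((\varrho+\iota|\zeta_i|)\Lambda\big).\tag{15}$$

**The term $Q_i$.** Its active part vanishes, because the active rows and columns of $\mu^\circ$ vanish. To bound the rest, pass from $\bar z_i$ to $z_i$ by changing the inactive coordinates first. Along that segment, $|u|,|v|\ge r_*-C\iota$, so normalization is $(r_*-C\iota)^{-1}$-Lipschitz. Changing the active coordinates then changes $\hat u$ and $\hat v$ by at most $C|w_i^x|$. Since $\psi'\le\psi'(0)$ and $\mu^\circ$ has operator norm at most $s_{j+1}$,
$$|Q_i|\le(\gamma+C\iota)|w_i^y|+C|w_i^x|.\tag{16}$$

**The term $P_i$.** Let $w^u,w^v$ be the two layers of $w$, and define
$$Jw=\big\langle w^u(v^\sharp)^\top+u^\sharp(w^v)^\top\big\rangle.$$
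The adjoint with respect to $\|\cdot\|$ is $(J^*B)_i=(Bv_i^\sharp,B^\top u_i^\sharp)$. The matrix $\Delta=\mu-\bar\mu$ satisfies
$$\Delta=-Jw+O\big(\|w\|(\|Y\|+\|w\|)\big).$$
We have $\hat v_i=v_i^\sharp/r_*+O(|z_i-z_i^\sharp|+\iota)$. Since $\mu^\circ v_i^\sharp=0$, we also have $|\bar\mu\hat v_i|\le C(|z_i-z_i^\sharp|+\varrho)$. The analogous bounds hold for $u_i$. Expanding $\psi'$ around zero gives
$$P_i=\frac{\psi'(0)}{r_*}(J^*\Delta)_i+O\Big(|\Delta|\big(|z_i-z_i^\sharp|+\varrho+|\Delta|\big)\Big).$$
By Lemma 4, $\|Y\|+\|w\|\le C\sqrt\Lambda$. Therefore
$$\Big\|P+\frac{\psi'(0)}{r_*}J^*Jw\Big\|\le C(\varrho+\sqrt\Lambda)\|w\|.$$

The map $J$ sends active perturbations to matrices supported on the active block, and inactive perturbations to matrices supported off it. So $J^*J$ is positive semidefinite and block diagonal for the splitting $(w^x,w^y)$. The term $-J^*Jw$ can increase neither $\|w^x\|$ nor $\|w^y\|$.

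**Conclusion.** Put $\mathcal E=(\varrho+\sqrt\Lambda)\|w\|+\varrho\Lambda$. We have shown that
$$\tfrac d{dt}\|w^x\|\le C\mathcal E,\qquad\tfrac d{dt}\|w^y\|\le\gamma\|w^y\|+C\|w^x\|+C\mathcal E.$$
For a large constant $C'$, the ratio $N=(\|w^y\|+C'\|w^x\|)/\Lambda$ therefore satisfies
$$\dot N\le C(\varrho+\sqrt\Lambda)N+C\varrho.$$
Lemma 3 gives $N(t_1)=\tilde O(\varrho)$. The interval has length $O(\log n)$, and $\int\sqrt\Lambda\le C$. Hence $N=\tilde O(\varrho)$ throughout.

By (14), $|\mu-\mu^\circ|\le\tilde O(\varrho)\Lambda$. Every neuron has $|\dot x_i|\le C|\mu-\mu^\circ|$, so $\max_i|w_i^x|\le\tilde O(\varrho)\Lambda$. Both working bounds are thus strictly improved, and they hold on the whole interval.

Finally, $|P_i|\le C|\Delta|$. So (15) and (16) give
$$\tfrac d{dt}|w_i^y|\le(\gamma+C\iota)|w_i^y|+\tilde O(\varrho+\iota|\zeta_i|)\Lambda.$$
Integrating from the bound in Lemma 3 proves the last claim. ∎

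### C.7 Proof of Lemma 6

The map $u\mapsto uu^\top/|u|$ is Lipschitz. So the first two hypotheses remain true with $c_0/2$ until some neuron has moved by a fixed small distance. During this period, (3) gives
$$-\dot L\ge c\big\langle|\mu^\top u|^2/|u|\big\rangle\ge c\,c_0|\mu|^2.$$
Thus $|\mu|$ decays exponentially. Speeds are at most $C|\mu|$, so each neuron moves by at most $C|\mu(t)|/c_0$. If $c_1$ is small, the period never ends. ∎

### C.8 Proof of Corollary 1

Appendix B holds for every $A$ and $\sigma$, so only Adam needs attention. As $\sigma\to\infty$, we have $\sigma\Psi(x/\sigma)/h(0)\to x$ locally uniformly. For fixed $n$, after a change of time, the flow (2) therefore converges to the flow with $\psi(x)=x$. The convergence is uniform on compact intervals on which the limit has no vanishing $u_i$ or $v_i$. By Lemma 8, it suffices to treat this limit.

The limiting flow and the initial law are invariant under rotations of the input and output spaces, so we may take $A$ diagonal. Then $f_a\equiv s_a$, and (4) holds with $j=1$, $p^*=(1,0,\dots,0)$ and $\nu=s_1$.

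After (4), the strict decrease of $f_a$ was used in three places.

- In Step 3 of Lemma 1, the terms with $a>1$ now suffice, since they are at most $-c(1-p_1)$.
- In the upper bound of Lemma 2, take $w_1=1$.
- In the Jacobian bound of Lemma 3, the Jacobian now vanishes, since the active parts of $\hat u$ and $\hat v$ in $F_{\rm act}$ are signs.

The rest of the proof is unchanged. ∎

## D Auxiliary lemmas

**Lemma 7.** *The function $\Psi$ is odd and smooth, with $\Psi'>0$. Moreover,*
$$\Psi(x)=x\int_{(0,\infty)}e^{-qx^2}\,\mathfrak m(dq)$$
*for a nonzero finite positive measure $\mathfrak m$ with finite moments of all orders. In particular, $\Psi'(x)<\Psi(x)/x<\Psi'(0)$ for $x\ne0$.*

*Proof.* Put $a_l=w_{2,l}/(1+2\tau w_{2,l})$ and
$$P(\tau)=\prod_l(1+2\tau w_{2,l})^{-1/2},\qquad B(\tau)=\sum_l\frac{w_{1,l}}{1+2\tau w_{2,l}},\qquad q(\tau)=\tau\sum_la_l.$$
Insert $v^{-1/2}=\pi^{-1/2}\int_0^\infty\tau^{-1/2}e^{-\tau v}d\tau$ into the definition of $\Psi$, and integrate the Gaussians. This gives
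$$\Psi(x)=\frac x{\sqrt\pi}\int_0^\infty\tau^{-1/2}P(\tau)B(\tau)e^{-q(\tau)x^2}d\tau.$$
Since $q\le\tau$ and $P$ decays faster than every power, the representation and the smoothness follow.

It remains to show that $\Psi'(x)>0$ for $x>0$. The function $q$ increases from $0$ to $\infty$, with $q'=\sum_la_l^2/w_{2,l}$ and $-q''/q'\le4a_0$. Since $a_l\ge\beta_2^la_0$ and $\beta_2\ge3/4$,
$$-P'/P=\sum_la_l\ge\frac{a_0}{1-\beta_2}\ge4a_0.$$
So $P/q'$ is nonincreasing. Hence $Q=(q/\tau)^{1/2}BP/q'$, viewed as a function of $q$, has a strictly negative derivative. Changing variables,
$$\Psi(x)=\frac1{\sqrt\pi}\int_0^\infty r^{-1/2}e^{-r}Q(r/x^2)\,dr.$$
Fatou's lemma, applied to the difference quotients, gives $\Psi'(x)>0$. ∎

**Lemma 8.** *Fix $n$ and the initial weights. Suppose that no $u_i$ or $v_i$ vanishes along the solution of (2) on $[0,T]$. As $\eta,\xi\to0$, the rescaled Adam iterates converge to this solution uniformly on $[0,T]$, in probability.*

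*Proof.* Constants here may depend on $n$ and on the trajectory. Stop the iterates when they leave a compact neighborhood of the trajectory on which all $|u_i|,|v_i|\ge c$. We treat the coordinate $u_{ia}$; the coordinates of $v_i$ are symmetric.

The negative batch gradient in this coordinate is $n^{-1/2}|v_i|X$. Given the past, $X$ has law $\mathcal N((\mu\hat v_i)_a,\sigma^2)$. So Adam's numerator has bounded moments of every order. Any nine consecutive values of $X$ have a bounded joint density, so the reciprocal of the denominator has a bounded eighth moment. In the first nine steps, the ratio is bounded by Cauchy–Schwarz. Thus the normalized step $S_l$ at iteration $l$ is bounded in $L^4$.

Let $S_l^M$ be the same ratio computed from the last $M$ noise matrices only, with $\xi=0$, no bias correction, and the weights frozen at iteration $l-M$. In $M$ steps the weights move by $O(M\eta)$ in $L^4$, and the discarded coefficients are geometrically small. The moment bounds therefore give
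$$\lim_{M\to\infty}\limsup_{\eta,\xi\to0}\ \sup_{l\ge M}\ \mathbb E\big[|S_l-S_l^M|\,;\ \text{not yet stopped}\big]=0.$$

The factor $|v_i|$ cancels in $S_l^M$. Given the past up to iteration $l-M$, its mean therefore tends to $\psi((\mu\hat v_i)_a)$ as $M\to\infty$, uniformly on the compact set. After conditional centering, the $S_l^M$ split into $M$ martingale difference sequences bounded in $L^2$. By Doob's inequality, their largest cumulative contribution over $O(1/\eta)$ steps is $O(\sqrt{M\eta})$ in $L^2$.

Letting $\eta,\xi\to0$ and then $M\to\infty$, the stopped iterates satisfy the integral form of (2) with an error that tends to zero in probability. The field is Lipschitz on the compact set, so Grönwall's inequality gives convergence and shows that stopping has vanishing probability. ∎
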